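# A sharp high-reliability limit of $L_1$-norm reconstruction over all compression matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $S$-sparse vector in $\mathbb R^N$ with random support and signs is to be reconstructed exactly by $L_1$-norm minimization, with failure probability at most $\delta$. We study the number $P_*$ of constraints needed when the compression matrix may be chosen freely. Put $\lambda=\min\{\ln(N/S),\ln(1/\delta)\}$, $j=\min\{S,\lceil\lambda^{-1}\ln(1/\delta)\rceil\}$ and $\ell=\ln(eS/j)$. We prove that $P_*=(2+o(1))S\lambda/\ell$ when $\ell\to\infty$, $\lambda$ exceeds every power of $\ell$, and $\ln\min\{\lambda,\ln(ej)\}=o(\ell)$. It follows that, for centrally symmetric $P$-polytopes with sufficiently many vertices, the least possible fraction of absent $(S-1)$-faces is $S^{-(1/2+o(1))P/S}$, when $S\to\infty$ and $P/S$ exceeds every power of $\ln S$. For all $2\le S\le N/2$ and $\delta\le1/2$, we also show that $P_*$ equals $S+S\lambda/\ell$ up to absolute constants.

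## 1. Introduction

In compressed sensing, a sparse signal $x^0\in\mathbb R^N$ is observed through $y=Fx^0$, where $F$ is a $P\times N$ matrix with $P<N$. The standard decoder is the *$L_1$-reconstruction*
$$\text{minimize }\|x\|_1\quad\text{subject to}\quad Fx=y.\tag{1}$$

Kabashima, Wadayama and Tanaka [1] used the replica method to find the rate $\alpha=P/N$ at which (1) typically succeeds for signals with $S=\rho N$ non-zero entries. Their limit $\alpha_c(\rho)$ is the weak threshold of Donoho and Tanner [2,3], and it behaves as $2\rho\ln(1/\rho)$ for small $\rho$. They found the same limit for rotationally invariant ensembles, and they stressed its distance from worst case guarantees. The same threshold has since been proved for large classes of random and deterministic matrices [4,5].

These results describe particular matrices. What is the limit of the decoder (1) itself, and how does it move from the typical case to the worst case as the permitted failure probability $\delta$ decreases?

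For $\delta=0$, the best matrices have $P$ of order $S\ln(eN/S)$ [6]. For $\delta>0$, the question amounts to the upper bound problem for centrally symmetric polytopes, studied by Barvinok and Novik [7] and posed in [9, Problem 4.7]. For $3\le S\le P/2$ and $N\to\infty$, the bounds of [7,8] place the least failure probability between $2^{-P}$ and $S^2\,2^{-3P/(20S^22^S)}$. Applying the clustering argument of [8] to the polytopes of [6] improves the latter to about $S^2e^{-cP/S}$. We are not aware of better published bounds. The logarithm in $P$ is known to be avoidable for non-negative signals [10] and with other decoders [11].

This Letter determines the order of the optimal $P$ for all $2\le S\le N/2$ and $\delta\le1/2$, and its exact leading term in a range of small $\delta$. For instance, suppose that $S\to\infty$, that $\ln(1/\delta)$ exceeds every power of $\ln S$, and that $N\ge S/\delta$. Then
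$$P=(2+o(1))\,\frac{S\ln(1/\delta)}{\ln S}\tag{2}$$
constraints are necessary and sufficient. No use is made of the replica method.

## 2. Problem setting

The support $T$ of $x^0$ is a uniformly random $S$-subset of $[N]=\{1,\dots,N\}$. The signs on $T$ are independent and uniform. Reconstruction *succeeds* if $x^0$ is the unique solution of (1), an event that does not depend on the magnitudes of the entries.

Let $P_*=P_*(N,S,\delta)$ be the least number of rows of a real matrix whose failure probability is at most $\delta$. We assume $2\le S\le N/2$ and $0\le\delta\le1/2$, and write
$$L=\ln\frac NS,\quad t=\ln\frac1\delta,\quad\lambda=\min\{L,t\},\quad j=\min\Big\{S,\Big\lceil\frac t\lambda\Big\rceil\Big\},\quad\ell=\ln\frac{eS}j.\tag{3}$$
Roughly, $j$ counts the entries that an event of probability $\delta$ can place adversarially. The Euclidean norm is $|\cdot|$, and all implied constants are absolute.

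We use three standard facts.

* **(F1)** If reconstruction succeeds, the columns $F_i$, $i\in T$, are linearly independent, so $P_*\ge S$. There is also a vector $v$ with $v\cdot F_i=\operatorname{sgn}x_i^0$ on $T$ and $|v\cdot F_i|\le1$ for all $i$.
* **(F2)** If $\|h_T\|_1<\|h_{T^c}\|_1$ for all non-zero $h\in\ker F$, every signal supported on $T$ is reconstructed.
* **(F3)** Adding rows preserves success. Keeping a random subset of the columns shows that $P_*$ is non-decreasing in $N$.

We also use two published theorems.

**Gordon's theorem [12].** *Let $E$ be a closed subset of the unit sphere and let $\omega(E)=\mathbb E\max_{v\in E}g\cdot v$, with $g$ standard Gaussian. If $s>0$ and $\sqrt{P-1}>\omega(E)+s$, then the kernel of a standard Gaussian matrix with $P$ rows misses $E$ with probability at least $1-e^{-s^2/2}$.*

**Covering theorem (Arya, da Fonseca and Mount [13]).** *There is an absolute constant $C_0\ge1$ with the following property. For $0<\varepsilon\le1$, every origin-symmetric convex body $B\subset\mathbb R^P$ is covered by at most $(C_0/\varepsilon)^{P/2}$ centrally symmetric convex bodies, each of which lies in $(1+\varepsilon)B$ after dilation by $2$ about its own centre.*

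## 3. Analysis

We begin with a bound that holds for every matrix. It refines the packing arguments of [6,7]. The exponent $P/2$ in the covering theorem is the source of the factor $2$ in (2).

**Proposition 1.** *For every integer $1\le i\le S/2$,*
$$P_*\ln\frac{C_0S}i\ \ge\ 2(S-2i+1)\Big[\min\{L,t/i\}-\ln\frac{4eS}i\Big]-2S.\tag{4}$$

*Proof.* Put $m=S-i$ and $M=\lfloor\frac i{2eS}e^{\min\{L,t/i\}}\rfloor$. If $M<2$, the bracket in (4) is negative and there is nothing to prove. Otherwise $\ln M$ is at least that bracket.

Let $F$ have $P=P_*$ rows and failure probability at most $\delta$. Since $mM\le N$, we can arrange $mM$ columns into $m$ groups of size $M$. Consider the signed supports formed as follows:

1. Choose $a\in[M]^m$, and give the sign $+$ to column $a_g$ of each group $g$.
2. Choose $i$ groups, and give the sign $-$ to one further column in each.

A random signed permutation of $[N]$ makes each of these patterns uniform. After a suitable signed permutation of the columns, at most a fraction $\delta$ of them therefore fail.

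Let $B$ be the convex hull of all columns and their negatives, and put $z(a)=m^{-1}\sum_gF_{g,a_g}\in B$. Apply the covering theorem in the span of $B$ with $\varepsilon=i/S$. Assign each $a$ to one covering body that contains $z(a)$. Call $a$ *confusable* if some $a'$ assigned to the same body differs from $a$ in at least $i$ places.

For such a pair, write $z=z(a)$ and $z'=z(a')$, and let $o$ be the centre of the body. Then
$$z+\tfrac12(z-z')=o+\tfrac32(z-o)-\tfrac12(z'-o)\in(1+\varepsilon)B.\tag{5}$$
Extend $a$ by giving the sign $-$ to $i$ columns $a'_g\ne a_g$. If this pattern succeeded, the vector $v$ of (F1) would satisfy $v\cdot z=1$ and $v\cdot z'\le1-2i/m$. Its value on the point (5) would be at least $1+i/m>1+\varepsilon$, which is impossible. Thus every confusable $a$ has a failing extension.

Each $a$ has $\binom mi(M-1)^i\le(eSM/i)^i\le e^t/2$ extensions. Hence at most half of all $a$ are confusable. A body that receives a non-confusable $a$ receives at most $\binom m{i-1}M^{i-1}$ words. Therefore
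$$M^m/2\le(C_0S/i)^{P/2}\,2^mM^{i-1},$$
and (4) follows on taking logarithms. ∎

The accuracy of the matching construction is measured, for $\ell,\lambda\ge3$, by
$$\xi=\frac{\ln\ell}{\ln\lambda}+\frac{\ln\big(\ell\min\{\lambda,\ln(ej)\}\big)}\ell.\tag{6}$$

**Proposition 2.** *There is an absolute constant $\xi_0>0$ such that $P_*\le(2+O(\xi))S\lambda/\ell$ whenever $\ell,\lambda\ge3$ and $\xi\le\xi_0$.*

The proof is in Appendix A. The columns are grouped into clusters, each a dense packing of a spherical cap of dimension about $2\lambda/\ell$. A non-zero entry that is alone in its cluster is identified by the curvature of the cap, with a margin of only about $j/S$.

Entries that share a cluster need additional rows, which must not destroy this margin. We use a sparse matrix in which all columns of a cluster are confined to the same blocks of rows. The disturbance then reaches few other clusters, and it can be passed on repeatedly until it is smaller than the margin.

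A different construction, given in Appendix B, covers all parameters up to a constant.

**Proposition 3.** *We have $P_*=O(S+S\lambda/\ell)$. Moreover, for each $\delta>0$ there is $S_0$ such that $P_*\le1200\,S$ for all $S\ge S_0$ and all $N$.*

## 4. Results

### 4.1. The sharp limit

**Theorem 1.** *There is an absolute constant $\xi_0>0$ such that, if $\ell,\lambda\ge3$ and $\xi\le\xi_0$, then*
$$P_*(N,S,\delta)=(2+O(\xi))\,\frac{S\lambda}\ell.$$

*Proof.* Proposition 2 gives the upper bound. For the lower bound, take $i=\max\{1,j-1\}$ in (4). Then $i\le t/\lambda$, so $\min\{L,t/i\}\ge\lambda$. Also $\ln(S/i)=\ell+O(1)$. For small $\xi_0$, $\ell$ is large and $\lambda\ge\ell^2$. Hence $P_*\ge(2-O(1/\ell))S\lambda/\ell$, and $1/\ell\le\xi$. ∎

Three cases follow by substitution into (3) and (6).

1. *Long signals.* If $N\ge S/\delta$, $S\to\infty$ and $\ln t/\ln\ln S\to\infty$, then (2) holds.
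2. *Towards the worst case.* Let $\delta=(S/N)^j$, where $j$ is an integer with $1\le j\le S^{1-\varepsilon}$ for a fixed $\varepsilon>0$. If $S\to\infty$ and $\ln L/\ln\ln S\to\infty$, then
$$P_*=(2+o(1))\,\frac{S\ln(N/S)}{\ln(S/j)}.$$
3. *The proportional limit of [1].* Let $S=\rho N$ and $\delta=\exp(-\rho e^{-\omega}N)$. Take $N\to\infty$ and then $\rho\to0$, with $\omega/\ln L\to\infty$ and $\ln\omega/\ln L\to0$. The least compression rate is then $(2+o(1))\rho\ln(1/\rho)/\omega$, which is asymptotically $\alpha_c(\rho)/\omega$.

### 4.2. All parameters

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $2\le S\le N/2$ and $0\le\delta\le1/2$,*
$$c\,(S+S\lambda/\ell)\le P_*(N,S,\delta)\le C\,(S+S\lambda/\ell).$$

*Proof.* Proposition 3 gives the upper bound. Take $i=\max\{1,\lfloor j/3\rfloor\}$ in (4). Then $i\le t/\lambda$, $S-2i+1\ge S/3$ and $\ln(S/i)\le\ell+1$. This gives $S\lambda=O(\ell P_*+\ell S)$, and $P_*\ge S$ completes the proof. ∎

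For $\delta=0$ this is the known order $S\ln(eN/S)$. For fixed $\delta>0$ the order is $S$. By Proposition 3, the rate $1200\rho$ is achievable with vanishing failure probability, and this is below $\alpha_c(\rho)$ for sufficiently small $\rho$.

### 4.3. Centrally symmetric polytopes

Write the largest number of $(S-1)$-faces of a centrally symmetric $P$-polytope with $2N$ vertices as $(1-\delta_*)2^S\binom NS$.

**Corollary.** *If $S\to\infty$, $\ln(P/S)/\ln\ln S\to\infty$ and $N\ge S^{P/S}$, then*
$$\delta_*=S^{-(1/2+o(1))P/S}.$$

*Proof.* Suppose the $2N$ points $\pm F_i$ are the vertices of their convex hull. A signed support then succeeds exactly when it is the vertex set of an $(S-1)$-face [2]. By the usual perturbation argument, the maximum number of faces is attained by a simplicial polytope [7,9]. Such a polytope gives a matrix with failure probability $\delta_*$.

Conversely, append to any matrix the two rows $(\cos\frac{\pi i}N)_i$ and $(\sin\frac{\pi i}N)_i$. This makes all $2N$ points vertices. Further rows raise the dimension to $P$ if necessary.

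Now fix a small $\eta>0$ and apply (2) with $t=(1\pm\eta)P\ln S/(2S)\le L$. The required number of rows is $(1\pm\eta+o(1))P$, which gives the claim. ∎

## 5. Summary and discussion

Optimized over all matrices, the $L_1$-reconstruction needs $S+S\lambda/\ell$ constraints up to constants. When $\xi\to0$, it needs $(2+o(1))S\lambda/\ell$. The gap between typical and worst cases emphasized in [1] is thus an unbounded factor, even when each case is given its best matrix.

We have not determined the leading constant outside the range of Theorem 1. In particular, it remains undetermined here for fixed $\delta$ and for $\delta=0$. The constructions are asymptotic, and we claim no gain at practical sizes. The results concern exactly sparse signals and noiseless constraints. Recovery that is stable with an absolute constant needs order $S\ln(N/S)$ constraints for any decoder [14].

## Appendix A. Proof of Proposition 2

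Both appendices use a familiar estimate for Gaussian widths (compare [15]). If $|v|\le1$, and $v$ and $g$ are split into blocks $v_c,g_c\in\mathbb R^D$, then for $\tau_c,a\ge0$,
$$g\cdot v\le\sum_c\tau_c|v_c|+\Big(\sum_c(|g_c|-\tau_c)_+^2\Big)^{1/2},\qquad\mathbb E(|g_c|-\sqrt D-a)_+^2\le2e^{-a^2/2}.\tag{A1}$$
These follow from the Cauchy–Schwarz inequality and Gaussian concentration.

### A.1. The matrix

Taking $\xi_0$ small makes $\ell$ large and $\lambda\ge\ell^{10}$. We may increase $t$ to $j\lambda$. Set
$$Q=\lceil Se^{\lambda/\ell^2}\rceil,\qquad M=\lceil e^\lambda\rceil,\qquad n_0=\lceil8j\ell^2\rceil,\qquad k=\lceil\log_2\min\{M,n_0\}\rceil,$$
$$\kappa_0=\lceil\ell\rceil,\qquad\kappa_1=k\kappa_0,\qquad\Gamma=\kappa_0^{10(\lceil\ell/\ln\lambda\rceil+1)},\qquad\mu=16\kappa_1^{11}\Gamma j/S.$$
Then $k=O(\lambda)$, and both $\ln\kappa_1$ and $\ln\Gamma$ are $O(\xi\ell)$. Hence $n_0\le S/(2\kappa_1^9)$, $\mu<1$, and
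$$D:=\Big\lceil\frac{2\ln M}{\ln(1/(16\ell\mu))}\Big\rceil=(2+O(\xi))\frac\lambda\ell.$$
Columns are indexed by $(c,z)\in[Q]\times[M]$, and $c$ is called the *cluster*. The matrix has two kinds of rows, all drawn independently.

*Gaussian rows.* Put $w=(8\ell)^{-1/2}$. By volume comparison, the ball of radius $w$ in $\mathbb R^D$ contains points $b_1,\dots,b_M$ at mutual distances at least $\sqrt{2\mu}$. Put $a_z=(1-|b_z|^2)^{1/2}$. Distinct unit vectors $(a_z,b_z)$ then have inner products in $[0,1-\mu]$. For $h\in\mathbb R^{QM}$, define
$$u_c=\sum_za_zh_{cz},\qquad v_c=\sum_zb_zh_{cz}.$$
We apply one standard Gaussian matrix to $(u_c)_c$ and another to $(v_c)_c$. Their sizes are fixed in (E2) below.

*Hash rows.* For integers $s$ and $\kappa$, put $\Delta=\lceil\lambda\rceil\kappa^2$ and $W=\lceil S/(s\kappa^7)\rceil$. For each $g\in[\Delta]$, draw uniformly random maps $\pi_g:[Q]\to[W]$ and $f_g:[M]\to[s\kappa^2]$. The matrix $B(s,\kappa)$ has rows indexed by $[\Delta]\times[W]\times[s\kappa^2]$. Its column $(c,z)$ has ones in the $\Delta$ rows $(g,\pi_g(c),f_g(z))$ and zeros elsewhere.

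We include $B(1,\kappa_0)$, and $B(s,\kappa_1)$ for $s=2,4,\dots,2^k$. Each has at most $4S\lambda/\kappa^3$ rows, so together they have $O(S\lambda/\ell^3)$ rows.

### A.2. Four events

Let $T$ be a uniform $S$-subset of the columns. A cluster is *occupied* if it meets $T$. It is *simple* if it contains exactly one element of $T$. Let $J$ be the set of elements of $T$ outside simple clusters.

**(E1)** *$|J|\le n_0$.*

Draw $T$ one element at a time. Each element falls in an already occupied cluster with conditional probability at most $S/Q$. If this happens $Y$ times, then $|J|\le2Y$. For $i=\lceil4j\ell^2\rceil$,
$$\Pr(Y\ge i)\le\binom Si(S/Q)^i\le e^{i(\ell-\lambda/\ell^2)}\le e^{-2t}.$$

**(E2)** *Every $h$ annihilated by the Gaussian rows satisfies*
$$\sum_{c\text{ simple}}|u_c|\le\frac18\sum_{c\text{ not simple}}|u_c|,\qquad\sum_{c\text{ simple}}|v_c|\le\ell\sum_{c\text{ not simple}}|v_c|.$$

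Fix $T$. Consider unit vectors with $Q$ blocks of dimension $D'$ whose sum of norms over simple blocks is at least $K$ times the sum over the other blocks. The latter sum is then at most $\sqrt S/K$. Apply (A1) to those other blocks with $\tau=\sqrt{D'}+\sqrt{2\ln(Q/S)}$. The width of the set is at most
$$\sqrt{SD'}+\tau\sqrt S/K+\sqrt{2S}.$$
Now use Gordon's theorem with deviation $2\sqrt t$. For $(D',K)=(1,1/8)$, $O(S\lambda/\ell^2)$ rows suffice. For $(D',K)=(D,\ell)$, $(1+O(1/\ell))SD$ rows suffice. With these sizes, (E2) fails with probability at most $2e^{-2t}$, and the whole matrix has $(2+O(\xi))S\lambda/\ell$ rows.

The remaining two events are required for each of the $k+1$ hash matrices. The *slots* of a cluster $c$ are the pairs $(g,\pi_g(c))$. The slots of $z\in[M]$ are the pairs $(g,f_g(z))$. A set $X$ *expands* if it has at least $(1-1/\kappa)\Delta|X|$ distinct slots.

**(E3)** *All sets of at most $2W/\kappa^2$ clusters expand, and so do all subsets of $[M]$ of size at most $2s$.*

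Write $(A,V)$ for $(Q,W)$ or $(M,s\kappa^2)$. In either case $A/V\le e^{3\lambda}$. For a set of size $i\le2V/\kappa^2$, the number of repeated slots is dominated by $\mathrm{Bin}(i\Delta,i/V)$. So some set of size $i$ fails to expand with probability at most
$$\Big[\frac{eA}i\Big(\frac{e\kappa i}V\Big)^{\Delta/\kappa}\Big]^i\le\Big[\frac{e^2\kappa A}V\Big(\frac{2e}\kappa\Big)^{\Delta/\kappa-1}\Big]^i\le e^{-\lambda i}.$$
Thus (E3), which does not involve $T$, holds with probability at least $1/2$.

For a set $I$ of occupied clusters, let $O_c$ be the number of slots that $c\notin I$ shares with $I$. Put $m=\Delta|I|/W$ and $\beta=3t+\ell|I|$.

**(E4)** *For every such $I$, with sums over occupied $c\notin I$,*
$$\sum_c(O_c-2m-\ell)_+\le\beta,\qquad\sum_cO_c\le2mS+\beta.$$

Given $T$ and the slots of $I$, the $O_c$ are independent. They satisfy $\mathbb Ee^{O_c}\le e^{2m}$, and hence $\mathbb Ee^{(O_c-2m-\ell)_+}\le1+e^{-\ell}$. Since $(1+e^{-\ell})^S\le e^j$, Markov's inequality bounds the failure probability for one $I$ by $2e^{j-\beta}$. Also $\sum_Ie^{-\ell|I|}\le e^j$. So (E4) fails with probability at most $2(k+1)e^{2j-3t}\le e^{-2t}$.

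Conditioning on (E3) at most doubles the other failure probabilities. We can therefore fix a matrix for which all four events hold, except for a fraction $8e^{-2t}\le e^{-t}/2$ of the supports. Fix a support $T$ outside this exceptional set.

### A.3. An inequality for the hash rows

The next lemma is a vector-valued form of the expander argument of Berinde *et al.* [16].

**Lemma.** *Suppose each object $c$ has $\Delta$ distinct slots and places a vector $y_{cg}$ of norm at most $H_c$ in its $g$th slot. Let $Y_\sigma$ be the sum of the vectors in slot $\sigma$, and write $H(K)=\sum_{c\in K}H_c$. Let $I\subset K$, and suppose that all sets of size at most $2|I|$ expand. If $O_c$ counts the slots that $c$ shares with $I$, then*
$$\sum_{c\in I}\sum_g\|y_{cg}\|\le\sum_\sigma\|Y_\sigma\|+\frac{4\Delta}\kappa H(K)+\sum_{c\notin K}O_cH_c.$$

*Proof.* Assume $I$ is non-empty. Sort $K\setminus I$ by decreasing $H_c$ and cut it into batches $K_1,K_2,\dots$ of size $|I|$, the last possibly smaller.

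Also sort $I\cup K_1$ by decreasing $H_c$. Call a placement by one of these objects a *repeat* if an earlier one uses the same slot. The first $i$ objects have at most $i\Delta/\kappa$ repeats. By summation by parts, the weights $H_c$ of all repeats total at most $\Delta H(K)/\kappa$.

In each slot of $I$, the norm of the first vector is at most $\|Y_\sigma\|$ plus the norms of all other vectors in that slot. The left side is therefore at most
$$\sum_\sigma\|Y_\sigma\|+\frac{2\Delta}\kappa H(K)+\sum_{c\notin I\cup K_1}O_cH_c.$$
For $i\ge2$, expansion of $I\cup K_i$ gives $\sum_{c\in K_i}O_c\le2|I|\Delta/\kappa$, while $H_c\le H(K_{i-1})/|I|$ on $K_i$. These batches contribute at most $2\Delta H(K)/\kappa$. ∎

Let $h$ lie in the kernel of the whole matrix, and put $H_c=\sum_z|h_{cz}|$. Let $U$ be the sum of $H_c$ over non-simple clusters. Let $\Phi(n)$ be its sum over the $n$ heaviest simple clusters, or over all of them if there are fewer.

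Consider $B(s,\kappa)$ and an integer $n$ with $j\le n\le S/(2\kappa^9)$. Let $K$ consist of all non-simple clusters and the $n$ heaviest simple ones. Let $I\subset K$ be a set of at most $\min\{n,2n/s\}$ occupied clusters, each containing at most $s$ elements of $T$. Write $T_I$ for the part of $T$ in these clusters. We claim that
$$\|h_{T_I}\|_1\le\frac9\kappa\big(U+\Phi(n)\big)+4\kappa^7\frac nS\Phi(S)+\frac\ell\Delta\Phi(5\kappa^7\Delta n).\tag{A2}$$

To see this, let $y_{cg}\in\mathbb R^{s\kappa^2}$ list the sums of $h_{cz}$ over the fibres of $f_g$. Then $\|y_{cg}\|_1\le H_c$. Apply the lemma inside one cluster $c\in I$, with objects $z\in[M]$. It gives
$$\Delta\|h_{T_{\{c\}}}\|_1\le\sum_g\|y_{cg}\|_1+4\Delta H_c/\kappa.$$
Next apply it to the clusters, which is allowed because $2|I|\le2W/\kappa^2$. All slot sums vanish, since $B(s,\kappa)h=0$. Combining the two bounds,
$$\|h_{T_I}\|_1\le\frac8\kappa\big(U+\Phi(n)\big)+\frac1\Delta\sum_{c\notin K}O_cH_c.$$
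Every $c\notin K$ is simple and has $H_c\le\Phi(n)/n$. We also have $\beta\le n\Delta/\kappa$ and $2m\le4\kappa^7\Delta n/S$. By (E4), at most $5\kappa^7\Delta n$ of these clusters have $O_c\ge1$. Inserting
$$O_c\le(O_c-2m-\ell)_++2m+\ell\,\mathbf 1\{O_c\ge1\}$$
and using (E4) again proves (A2).

### A.4. The null space condition

For a simple cluster $c$ with support element $(c,z)$, put
$$X_c=|h_{cz}|,\qquad e_c=|u_c|+w|v_c|,\qquad d_c=H_c-2X_c+e_c.$$
Taking the inner product of $(u_c,v_c)$ with $(a_z,b_z)$ gives $X_c\le e_c+(1-\mu)(H_c-X_c)$. Thus $d_c\ge\mu(H_c-X_c)\ge0$. By (E2), $\sum_ce_c\le U/8+\ell w^2U=U/4$.

Set $\Lambda=U+\sum_cd_c$. Since $H_c\le2(H_c-X_c)+e_c$, we have
$$\Phi(S)\le2\Lambda/\mu.\tag{A3}$$
Moreover,
$$\|h_{T^c}\|_1-\|h_T\|_1=\Lambda-\sum_ce_c-2\|h_J\|_1\ge\tfrac34\Lambda-2\|h_J\|_1.\tag{A4}$$
It remains to bound $\|h_J\|_1$.

First apply (A2) to $B(1,\kappa_0)$, with $I$ the $n$ heaviest simple clusters. Using $H_c\le d_c+2X_c$, we find for $j\le n\le S/(2\kappa_0^9)$ that
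$$\Phi(n)\le2\Lambda+16\kappa_0^7\frac nS\Phi(S)+\frac{4\ell}\Delta\Phi(5\kappa_0^7\Delta n).\tag{A5}$$

We show by induction on $r\ge0$ that $\Phi(n)\le3\Lambda+\kappa_0^{10(r+1)}(n/S)\Phi(S)$ whenever $n\ge j$ and $n\lambda^r\ge S$. This is trivial for $n>S/(2\kappa_0^9)$, which includes the case $r=0$. Otherwise, apply the case $r-1$ to the last term of (A5), as $\Delta\ge\lambda$ permits. The step closes because $12\ell/\Delta\le1$ and $16\kappa_0^7+20\ell\kappa_0^{10r+7}\le\kappa_0^{10(r+1)}$.

Taking $r=\lceil\ell/\ln\lambda\rceil$ yields
$$\Phi(n)\le3\Lambda+\Gamma\frac nS\Phi(S)\qquad\text{for all }n\ge j.\tag{A6}$$

Now, for $s=2,4,\dots,2^k$, let $I$ consist of the clusters containing more than $s/2$ and at most $s$ elements of $T$. By (E1), these sets cover $J$, and (A2) applies to $B(s,\kappa_1)$ with $n=n_0$. Sum over $s$ and use (A6) and (A3). This gives
$$\|h_J\|_1\le\frac{40}\ell\Lambda+6\kappa_1^8\Gamma\frac{n_0}S\Phi(S)\le\frac{40}\ell\Lambda+\frac\mu{16}\Phi(S)\le\frac\Lambda4.$$
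By (A4), $\|h_{T^c}\|_1-\|h_T\|_1\ge\Lambda/4$. By (A3), $\Lambda=0$ only if $h=0$. Hence (F2) applies to $T$.

### A.5. Passing to $N$ columns

If $\lambda=L$, then $QM\ge N$, and (F3) finishes the proof.

Otherwise $j=1$ and $t=\lambda$. We repeat columns and separate the copies with a moment curve, in the spirit of [8,10]. Give each index in $[N]$ an independent uniform label in $[Q]\times[M]$, and give it the column of that label. The labels on the support are distinct except with probability at most $S^2/(QM)\le e^{-t}/2$. So for some labelling, all but a fraction $e^{-t}$ of the supports have distinct labels forming a set to which (F2) applies.

Renumber the indices so that equal labels are consecutive, and append the $3S$ rows $(i^r)_{i\in[N]}$, $0\le r<3S$. Let $x^0$ have such a support, and let $x$ solve (1).

Summing entries over each label does not increase the $L_1$-norm. By (F2), $x$ and $x^0$ therefore have the same label sums and the same norm. So $x$ vanishes outside the $S$ active label classes, and it has the sign of $x^0$ or is zero within each.

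Choose a polynomial $p$ of degree below $3S$ with double zeros on $T$ and with the sign of $x^0$ on the rest of each active class. At most $S-1$ further zeros, placed between classes, achieve this. Then $\sum_ip(i)x_i=\sum_ip(i)x_i^0=0$, and every term on the left is non-negative. Hence $x$ is supported on $T$, and $x=x^0$. ∎

## Appendix B. Proof of Proposition 3

Symbols other than those of Section 2 are defined afresh here. Let $d\ge30$ be an integer, and put
$$q=2^{d-1},\qquad\theta=324,\qquad w=1/(10\theta),\qquad b=10/w^2.$$
Let $n\ge0$ be minimal with $Sq^{n+1}\ge N$. By (F3), we may index the columns by $[Sq]\times[q]^n$. A *cell of level $l$*, for $0\le l\le n$, is obtained by fixing the first coordinate and the next $l$ digits.

*The matrix.* Choose $p_1,\dots,p_q$ in the unit ball of $\mathbb R^{d-1}$ at mutual distances at least $1/2$. For an index $y$ with digits $z_1,\dots,z_n$, put
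$$\beta_y=4\sum_{r=1}^n9^{-r}p_{z_r},\qquad u_y=\big(\beta_y,\sqrt{1-|\beta_y|^2}\big).$$
If $x$ and $y$ share a cell of level $0$ and first differ at digit $r$, then $|\beta_x-\beta_y|\ge9^{-r}$. Since $|\beta_x|,|\beta_y|\le1/2$, it follows that
$$0\le u_x\cdot u_y\le1-2\theta^{-r}.\tag{B1}$$
For a cell $c$ of level $l$, put $v_c=\sum_{y\in c}h_yu_y$ and $Z_c=w^lv_c$. The map $h\mapsto Z$ is injective, because cells of level $n$ are singletons. Define $Fh=GZ$, where $G$ is standard Gaussian with $40dS$ rows.

*Good supports.* For $x\in T$, let $l(x)$ be the first level at which its cell contains no other element of $T$. Call that cell $c(x)$. These cells are disjoint. Say that $T$ is *good* if $\sum_{x\in T}w^{-2l(x)}\le11S/9$.

Suppose that $T$ is good and $\|h_T\|_1\ge\|h_{T^c}\|_1$. For $y\notin T$, put $m_y=2\theta^{-r}$ if $y\in c(x)$ and $y$ first differs from $x$ at digit $r$. Put $m_y=1$ if $y$ lies in no $c(x)$. Taking the inner product of $v_{c(x)}$ with $u_x$ and using (B1) gives
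$$A:=\sum_{x\in T}|v_{c(x)}|\ge\|h_T\|_1-\sum_{y\notin T}(1-m_y)|h_y|\ge\sum_{y\notin T}m_y|h_y|.$$

By the triangle inequality, the sum of $|v_c|$ over cells of level $l$ is at most the total of three terms:

* the quantity $A$;
* the mass of $h$ outside all the cells $c(x)$;
* twice the mass on those $y\in c(x)$ with $r\le l$.

The last two terms add up to at most $\theta^l\sum_ym_y|h_y|$, so the sum is at most $2\theta^lA$. Also $A\le\sqrt{11S/9}\,|Z|$ by the Cauchy–Schwarz inequality. Hence
$$\sum_{c\text{ of level }l}|Z_c|\le2\cdot10^{-l}\sqrt{11S/9}\;|Z|\qquad(0\le l\le n).\tag{B2}$$

This condition does not involve $T$. Apply (A1) with $\tau_l=\sqrt d\,\big(1+\sqrt{2(l+1)\ln2}\big)$ at level $l$. The expected sum of squares is at most $\sum_l2Sq^{l+1}(2q)^{-l-1}\le2S$, and $\sum_l10^{-l}\tau_l\le2.5\sqrt d$. The unit vectors satisfying (B2) thus have width at most
$$5\sqrt{11dS/9}+\sqrt{2S}<6\sqrt{dS}<\sqrt{40dS-1}.$$
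By Gordon's theorem, some $G$ annihilates none of them. By (F2), the resulting $F$ reconstructs all signals on all good supports.

*The probability of a good support.* Draw $T$ one element at a time. For $1\le l\le n$, let $Y_l$ count the elements that fall in an already occupied cell of level $l-1$. Each does so with conditional probability at most $q^{-l}$. At most $2Y_l$ elements have $l(x)=l$, so $T$ is good if $Y_l<Sb^{-l}$ for all $l$. With $i_l=\lceil Sb^{-l}\rceil$,
$$\Pr(T\text{ is not good})\le\sum_{l=1}^n\binom S{i_l}q^{-li_l}\le\sum_{l=1}^n(eb/q)^{li_l}.\tag{B3}$$
For $d=30$ we have $eb/q<0.54$. By dominated convergence, (B3) then tends to zero as $S\to\infty$, uniformly in $N$. This proves the bound $1200\,S$.

For the general bound, note that every integer $1\le i\le S$ satisfies
$$\min\{L,t/i\}\le(\lambda/\ell)\ln(eS/i).$$
This is immediate for $i\le j$. For $i>j$, it follows from $t\le j\lambda$ and the monotonicity of $i\ln(eS/i)$.

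Choose $d=O(1+\lambda/\ell)$ so that $q\ge(2eb)^2$ and $\ln q\ge2(\lambda/\ell)\ln(eb)$. For $1\le l\le n$, minimality of $n$ gives $l\ln q<L$. Since $\ln(eS/i_l)\le l\ln(eb)$,
$$\min\{L,t/i_l\}\le\tfrac12l\ln q<L.$$
Therefore $t\le\frac12li_l\ln q$. The $l$th term of (B3) is at most $2^{-l}q^{-li_l/2}\le2^{-l}\delta$, so the sum is at most $\delta$. When $\delta=0$, the same inequalities force $n=0$, and every support is good. ∎
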